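# OQR: An Optimistic Multiagent Q-Learning Algorithm and the Exploration It Needs to Converge in Every Finite Discounted Stochastic Game

Claude

*Autonomous unpublished manuscript*

In the EAQR algorithm of Zhang and Wang, independent agents learn optimistic Q-values and explore according to their ratios. We study a bootstrapped relative of it, called OQR, whose Q-values are exponential utilities, and ask how greedy its exploration can be. For $n\ge2$ agents and discount factor $\gamma\in(0,1)$, let $\beta^*=(1-\gamma)/((n-1)(1+\gamma))$. If actions are chosen in proportion to $Q^\beta$ with $\beta\le\beta^*$, OQR converges almost surely in every finite stochastic game with bounded rewards, under the usual conditions on learning rates and state visits. No smooth rule based on Q-value ratios can explore its worst action much less. If such a rule is uniform when all $m$ Q-values are equal and converges in every game, it must give each action probability at least $(Q_{\min}/Q_{\max})^{\beta^*}/m$. For each $\beta>\beta^*$, the power rule can fail to converge even in a fully cooperative game. For $\beta\le\beta^*$, enough optimism and action repetition, together with small random bonuses, make the greedy joint policy near-optimal in expected return with high probability in every fully cooperative game.

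## 1. Introduction

A single Q-learner converges in every finite discounted Markov decision process, provided that it keeps trying every action in every state [1, 2]. The way it explores does not otherwise matter. In a multiagent system, each agent's exploration rule is part of the environment of the others. Learning values of joint actions avoids some of this difficulty, but needs exponentially large tables. A basic problem of multiagent reinforcement learning (MARL) is therefore to find the exploration rules under which independent learners, who neither observe nor record the actions of others, still converge.

Most guarantees for independent learners restrict the game. Leslie and Collins [3] treated two-player zero-sum and partnership repeated games. Arslan and Yüksel [4] treated weakly acyclic stochastic games by freezing policies during long phases. Yongacoglu et al. [5] extended this approach to reach team-optimal policies with high probability, and Jiang and Lu [6] pursued the same goal with a best possible operator.

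Another line of work uses optimism to coordinate the agents [7, 8]. In EAQR [9], a Q-value is the probability of receiving the maximal reward, and actions are selected according to Q-value ratios. Zhang and Wang analyzed special repeated games. They asked for a description of learning in stochastic games, and for exploration methods that admit proofs in general cases. Exponential utility is a smooth form of the same optimism. R. Zhang et al. [10] used it in decentralized cooperative learning, and Thoppe et al. [11] studied its convergence for one agent.

The closest guarantees for unrestricted games concern risk-averse quantal response equilibria [12]. Y. Zhang and Mazumdar [13, 14] proved convergence to such equilibria in two-player general-sum discounted games. Their algorithms keep values of joint actions, and their conditions on the regularizers and the discount factor are sufficient conditions. Choice in proportion to a power of the payoff was studied by Chen et al. [15]. In a single state, the role of the exponent $1/(n-1)$ is known from nonlinear Perron–Frobenius theory [16, 17].

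This paper combines exponential utility with ratio exploration in an algorithm called optimistic Q-learning with ratios (OQR). Its behavior is governed by

$$\beta^*=\frac{1-\gamma}{(n-1)(1+\gamma)}. \tag{1}$$

The first contribution is almost sure convergence of the sampled, asynchronous algorithm in every finite stochastic game, under a condition on the exploration rule that does not involve the rewards or the number of states (Theorem 1).

The second and main contribution is a converse for *every* smooth rule that depends only on Q-value ratios. If its sensitivity exceeds $\beta^*$ at a single point, there is a game in which learning can fail to converge (Theorem 2). The two conditions agree exactly for power rules, and within a factor $2/(1+\gamma)$ for all these rules.

The third contribution concerns power rules in fully cooperative games. At or below $\beta^*$, suitable parameters make the limit optimal or near-optimal in expected return, even with random transitions (Theorem 3). Above $\beta^*$, a common reward does not guarantee convergence (Theorem 4).

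Section 2 defines the games and the exploration rules, and Section 3 presents OQR. Section 4 analyzes general stochastic games. Section 5 analyzes cooperative ones, and Section 6 concludes.

## 2. Preliminaries of Stochastic Games and Exploration Rules

*2.1. Stochastic Games.* There are $n\ge2$ agents with $m\ge2$ actions each, a finite state set $S$, and a discount factor $\gamma\in(0,1)$. A state $s$ and a joint action $\mathbf a=(a_1,\dots,a_n)$ determine the law of an outcome $(s',r_1,\dots,r_n)$, with $|r_i|\le R$ for some $R$. The game is *fully cooperative* if $r_1=\dots=r_n$. This is the setting of [9], where every agent learns from the sum of the local rewards.

At each time step, a nonempty set of states is presented, chosen on the basis of the past. The agents act in each presented state, and independent outcomes are drawn. An agent sees the states, its own actions, and its own rewards. In learning along a trajectory, only the current state is presented. In *synchronous sampling*, all states are presented at every step.

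*2.2. Exploration Rules.* An exploration rule is a twice continuously differentiable map $C$ from $\mathbb R^m$ to the strictly positive probability vectors, with $C(x+t\mathbf 1)=C(x)$ for all $t$. It is applied to $x=\log Q(s,\cdot)$, so it depends only on the ratios of the Q-values.

Write $\operatorname{osc}(x)=\max_a x_a-\min_a x_a$. Let $\kappa,\ell\in[0,\infty]$ be the least constants such that, for all $x,x'$,

$$\begin{aligned}\|\log C(x)-\log C(x')\|_\infty&\le\kappa\operatorname{osc}(x-x'),\\ \operatorname{osc}\big(\log C(x)-\log C(x')\big)&\le\ell\operatorname{osc}(x-x').\end{aligned} \tag{2}$$

We call $\kappa$ the *sensitivity* of the rule. The vector $\log C(x)-\log C(x')$ has a nonnegative entry and a nonpositive entry, and the entries of $\nabla\log C_a$ sum to zero. Hence

$$\kappa\le\ell\le2\kappa,\qquad \kappa=\sup_{x,a}\tfrac12\|\nabla\log C_a(x)\|_1. \tag{3}$$

The *power rule* with exponent $\beta>0$ selects action $a$ with probability $Q_a^\beta/\sum_{a'}Q_{a'}^\beta$. It has $\kappa=\ell=\beta$.

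## 3. OQR: An Optimistic Multiagent Q-Learning Algorithm for Stochastic Games

Agent $i$ keeps a positive table $Q^i(s,a)$ over its own actions. Put

$$L^i=\log Q^i,\qquad V^i(s)=\max_aL^i(s,a),\qquad \pi^i(s,\cdot)=C\big(L^i(s,\cdot)\big).$$

The parameters are an optimism level $\lambda>0$ and a repetition length $N\ge1$. The visits to each state are divided into consecutive blocks of $N$, and an agent keeps one action throughout a block. Repetition averages the randomness of the environment without averaging over the choices of the other agents.

At the end of the $k$th block at $s$, agent $i$ computes

$$Y=\exp\Big(\frac1N\sum_{\text{visits in the block}}\big(\lambda r_i+\gamma V^i(s')\big)\Big) \tag{4}$$

and updates the action $a_i$ that it used:

$$Q^i(s,a_i)\leftarrow Q^i(s,a_i)+\min\Big\{1,\frac{\alpha_k}{\pi^i(s,a_i)}\Big\}\big(Y-Q^i(s,a_i)\big). \tag{5}$$

Updates take effect at the end of the time step. For $N=1$, targets of the form (4) appear in [10]. The division by the action probability comes from [3, 18].

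```
for each agent i do
    initialize Q(s,a) with positive numbers
    repeat at each visit to a state s
        if the visit opens a block then
            draw a(s) from C(log Q(s,.)) and set total(s) = 0
        play a(s) and observe r and s'
        total(s) = total(s) + lambda*r + gamma*log max Q(s',.)
        if the visit closes a block then
            Y = exp(total(s)/N)
            update Q(s,a(s)) by (5)
end for
```

Algorithm 1: OQR for stochastic games.

The learning rates $\alpha_k\in[0,1]$ are deterministic and may differ between agents and states. The *standard conditions* are that $\sum_k\alpha_k=\infty$, that $\sum_k\alpha_k^2<\infty$, and that every state is almost surely visited infinitely often.

Define an operator $H$ by

$$\begin{aligned}U^i(s,\mathbf a)&=N\log\mathbb E\big[e^{(\lambda r_i+\gamma V^i(s'))/N}\mid s,\mathbf a\big],\\ H(L)^i(s,a_i)&=\log\sum_{\mathbf a_{-i}}\ \prod_{j\ne i}\pi^j(s,a_j)\,e^{U^i(s,\mathbf a)}.\end{aligned} \tag{6}$$

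The continuous-time model of OQR is $\dot Q=e^{H(\log Q)}-Q$. To see its relation to EAQR, take a repeated game, set $N=1$, drop the continuation term, and normalize the maximal reward to zero. As $\lambda\to\infty$, $e^H$ tends to the probability of the maximal reward, which gives equation (6) of [9]. The theorems below concern OQR with finite $\lambda$.

## 4. Dynamics of OQR in Stochastic Games

We first record a standard fact about averaging (compare [2]).

**Lemma 1.** *Let $q_{k+1}=(1-\alpha_k)q_k+\alpha_k(h_k+\xi_{k+1})$, where the $\xi_k$ are uniformly bounded martingale differences and the learning rates satisfy the standard conditions. Let $\bar q_k$ solve the same recursion with the same $h_k$ and initial value, but without noise. Put $M_k=\sum_{j<k}\alpha_j\xi_{j+1}$. Then $\|q_k-\bar q_k\|\le2\sup_j\|M_j\|$. Almost surely, $q_k-\bar q_k\to0$, and $q_k$ approaches every closed convex set that contains $h_k$ for all large $k$.*

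*Proof.* The sequence $D_k=M_k-(q_k-\bar q_k)$ starts at zero and satisfies $D_{k+1}=(1-\alpha_k)D_k+\alpha_kM_k$. This gives the bound. The martingale $M_k$ is bounded in $L^2$, so it converges, and $D_k$ has the same limit. Finally, the distance from $\bar q_k$ to a convex set containing $h_k$ shrinks by at least the factor $1-\alpha_k$. ∎

**Theorem 1.** *Suppose that the exploration rule satisfies*

$$(n-1)\Big(\ell+\frac{2\gamma}{1-\gamma}\,\kappa\Big)\le1. \tag{7}$$

*Then, for every game and all $\lambda$ and $N$, the operator $H$ has exactly one fixed point $L^*$. Under the standard conditions, the tables of OQR converge almost surely to $Q^*=e^{L^*}$ from any positive initial values.*

*Proof 1.* We follow the shrinking-set method of [2], but track two errors: the supremum norm and Hilbert's projective distance [16].

*Step 1: boundedness.* Choose $B\ge\lambda R/(1-\gamma)$ so that the cube $\|L\|_\infty\le B$ contains the initial tables. Since $\|H(L)\|_\infty\le\lambda R+\gamma\|L\|_\infty$, the cube is invariant under $H$ and contains all its fixed points. Brouwer's theorem provides one, $L^*$. Write $V^*,U^*,\pi^*$ for the associated quantities.

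The update (5) is a convex combination, so the algorithm also stays in the cube. Action probabilities are therefore bounded below, and the truncation in (5) is inactive for large $k$.

*Step 2: changing the strategies only.* Fix $i$ and $s$. For $L$ in the cube, let

$$h(a_i)=\sum_{\mathbf a_{-i}}\prod_{j\ne i}\pi^j(s,a_j)\,e^{U^{*i}(s,\mathbf a)},\qquad X(\mathbf a_{-i})=\sum_{j\ne i}\log\frac{\pi^j(s,a_j)}{\pi^{*j}(s,a_j)}.$$

Then $h(a_i)/Q^{*i}(s,a_i)=\mathbb E_\nu e^X$, where $\nu$ is a probability vector that does not depend on $L$. Its entries are at least some $\rho\in(0,1)$, uniformly in $i,s,a_i$. The extreme values of $X$ satisfy $X_-\le0\le X_+\le D$ for a constant $D>0$. Thus

$$(1-\rho)X_-\le\log\mathbb E_\nu e^X\le\log\big((1-\rho)e^{X_+}+\rho\big),$$

where the first inequality uses Jensen's inequality.

The function $t\mapsto\log((1-\rho)e^t+\rho)$ is convex, vanishes at $0$, and is less than $D$ at $D$. So there is a constant $\vartheta<1$ with $\log\mathbb E_\nu e^X\in[\vartheta X_-,\vartheta X_+]$.

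Suppose that $\operatorname{osc}(L^j(s,\cdot)-L^{*j}(s,\cdot))\le d$ for all $j$. By (2), $h$ lies in the set $\mathcal K(d)$ of positive vectors $q$ with

$$\operatorname{osc}\Big(\log\frac q{Q^{*i}(s,\cdot)}\Big)\le\vartheta(n-1)\ell d,\qquad \Big\|\log\frac q{Q^{*i}(s,\cdot)}\Big\|_\infty\le\vartheta(n-1)\kappa d. \tag{8}$$

These conditions are equivalent to linear inequalities in $q$, so $\mathcal K(d)$ is compact and convex.

*Step 3: the sampled process.* Define the random numbers

$$d_1=\limsup\max_{i,s}\operatorname{osc}\big(L^i(s,\cdot)-L^{*i}(s,\cdot)\big),\qquad d_2=\limsup\|L-L^*\|_\infty.$$

For block $k$ at $s$, let $Y_k^*$ be the target (4) with $V^*$ in place of $V$. Let $\widetilde Q_k$ be an auxiliary copy of $Q^i(s,\cdot)$, updated with the same actions and steps but with targets $Y_k^*$.

We may regard the $N$ outcomes of each block as drawn when the block opens. Conditionally on all earlier draws, the mean increment of $\widetilde Q_k$ is $\alpha_k(h_k-\widetilde Q_k)$ for large $k$. Here $h_k$ is the vector of Step 2 at the opening of the block. By Lemma 1, $\widetilde Q_k$ approaches $\mathcal K(d)$ for every $d>d_1$.

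For each action $a$, the numbers $Q^i(s,a)$ and $\widetilde Q(a)$ are convex combinations of their respective targets and initial value, with identical weights. The series $\sum_k\alpha_k\mathbf 1\{a_i=a\}/\pi^i(s,a)$ diverges, because it differs from $\sum_k\alpha_k$ by a convergent martingale. Hence the weight of any initial segment tends to zero. Since $\limsup|\log(Y_k/Y_k^*)|\le\gamma d_2$, it follows that

$$\limsup\big\|\log Q^i(s,\cdot)-\log\widetilde Q\big\|_\infty\le\gamma d_2.$$

Together with (8), this gives

$$d_1\le\vartheta(n-1)\ell d_1+2\gamma d_2,\qquad d_2\le\vartheta(n-1)\kappa d_1+\gamma d_2.$$

Eliminating $d_2$ and using (7), we get $d_1\le\vartheta d_1$. Hence $d_1=d_2=0$. The argument applies to every fixed point and the same process, so the fixed point is unique. ∎

For the converse, call a compact box $\mathcal B$ a *trap* for a continuous map $F$ if:

- $F$ maps $\mathcal B$ into its interior;
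- $F$ has exactly one fixed point in $\mathcal B$ and is $C^2$ near it;
- the Jacobian there has an eigenvalue with real part greater than $1$, and $1$ is not an eigenvalue.

A trap persists under a perturbation that is uniformly small on $\mathcal B$ and, near the fixed point, is of class $C^2$ and small in the $C^1$ norm. Indeed, a fixed point still exists by Brouwer's theorem. All fixed points then lie in a small ball on which the identity minus the perturbed map is injective.

We say that OQR *fails* in a game if the following holds for each initial table in some nonempty open set. Under synchronous sampling with $\alpha_k=1/(k+k_0)$, the probability that neither the tables nor the strategies converge tends to $1$ as $k_0\to\infty$. These runs satisfy the standard conditions. For large $k_0$ they take the form

$$Q_{k+1}=Q_k+\alpha_k\big(e^{H(L_k)}-Q_k+\xi_{k+1}\big), \tag{9}$$

with uniformly bounded martingale differences $\xi_k$.

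**Lemma 2.** *If $H$ has a trap, and the covariance of $\xi$ is nonsingular at its fixed point, then OQR fails.*

*Proof.* Start in the interior of the trap $\mathcal B$. Choose a compact box $\mathcal B'\subset\operatorname{int}\mathcal B$ containing the initial point and $H(\mathcal B)$. While $L_0,\dots,L_k\in\mathcal B$, the noiseless iterate $\bar Q_{k+1}$ of Lemma 1 lies in the convex set $e^{\mathcal B'}$. So the process never leaves $\mathcal B$ if $\sup_k\|M_k\|$ is small. By Doob's inequality, this has probability tending to $1$.

On this event, Lemma 1 shows that the tables can converge only to the fixed point. We use Pemantle's theorem [19, Theorem 1] in the following form. A recursion $q_{k+1}=q_k+\alpha_k(f(q_k)+\xi_{k+1})$, with $\alpha_k$ of exact order $1/k$ and bounded martingale noise, converges to a zero $\bar q$ of $f$ with probability zero if:

- $f$ is $C^2$ near $\bar q$, and $Df(\bar q)$ has an eigenvalue with positive real part;
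- the conditional mean of $(u\cdot\xi_{k+1})^+$ is bounded away from zero, uniformly over unit vectors $u$, when $q_k$ is near $\bar q$.

In (9), the Jacobian of the drift is similar to $DH-I$, which gives the first condition. The second follows because the noise is bounded and centered, and its covariance is continuous and nonsingular. Thus the tables do not converge.

Suppose that the strategies converged. Freezing them at their limit turns $H$ into a $\gamma$-contraction in the supremum norm, with some fixed point $L'$. By Lemma 1, $d=\limsup\|L_k-L'\|_\infty$ would satisfy $d\le\gamma d$. The tables would then converge as well. ∎

**Theorem 2.** *Let $C$ be any exploration rule with $\kappa>\beta^*$. For all $\lambda$ and $N$, there is a game with $n$ agents and $m$ actions in which OQR fails.*

*Proof 2.* We use one sensitive point of the rule to build states that amplify small changes of value. A chain of these states is then closed by negative feedback, as in a classical ring oscillator.

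*Step 1: the operating point.* By (3), there are $x\in\mathbb R^m$ and an action $c$ such that

$$g=\nabla\log C_c(x),\qquad P=\tfrac12\|g\|_1>\beta^*.$$

After a small change, $x$ has a unique largest entry, at an action $a^\circ$. Let $\operatorname{sgn}(a)=+1$ if $g_a>0$, and $-1$ otherwise. The entries of $g$ with sign $\tau$ sum to $\tau P$. Fix $b$ and define $G$ by

$$\frac{1-\gamma}{1+\gamma}<b<\min\{1,(n-1)P\},\qquad G(z)=\frac{\gamma(z+b)}{z(z-b)}. \tag{10}$$

We have $G(1)>1$, $G'<0$ on $[1,\infty)$, and $G(\infty)=0$. So $\log G$ has a simple zero $z_0>1$.

Suppose that analytic functions $f_K$ converge uniformly near $z_0$ to a function that is positive at $z_0$. Then, for large $K$,

$$G(z)^K=-f_K(z)\quad\text{has a root with }\operatorname{Re}z>1. \tag{11}$$

This follows from Rouché's theorem applied to $\log G-K^{-1}(\mathrm i\pi+\log f_K)$ on a small disk about $z_0$.

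*Step 2: realizing a network as a game.* Each state will be either *ordinary*, with base vector $x^s=x$, or a *limiter*, with $x^s=0$. For an array $y=(y^i(s,a))$, put

$$v^i(s)=\begin{cases}y^i(s,a^\circ)&s\text{ ordinary},\\ \max_ay^i(s,a)&s\text{ a limiter},\end{cases}\qquad w^i(s)=g\cdot y^i(s,\cdot).$$

A *network* is a map

$$F_0(y)^i(s,a)=o+\gamma v^i(t)+\theta\sum_{j\in J}w^j(s). \tag{12}$$

The offset $o$, the state $t$, the number $\theta\in[0,1)$, and the set $J$ of agents other than $i$ may all depend on $(i,s,a)$. We require $J=\emptyset$ at limiters. We say that the entry $(i,s,a)$ *reads* $t$.

Given a network and a small $\delta>0$, define a game in which $s'$ is always uniform on $S$. Using the data of the entry $(i,s,a_i)$, set $\omega(s')=(1-\delta)\mathbf 1\{s'=t\}+\delta/|S|$ and

$$\begin{aligned}\lambda r_i={}&x^s_{a_i}+\delta o-\gamma\max_ax_a^{s'}+N\log\big(|S|\,\omega(s')\big)\\&+\log\Big(1-\theta+\theta\prod_{j\in J}\frac{\mathbf 1\{a_j=c\}}{C_c(x)}\Big)+\zeta_i.\end{aligned}$$

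The $\zeta_i$ are independent, bounded, and nonconstant, with $\mathbb Ee^{\zeta_i/N}=1$.

Write $L^i(s,\cdot)=x^s+\delta y^i(s,\cdot)$ and $H(L)^i(s,\cdot)=x^s+\delta F_\delta(y)^i(s,\cdot)$. For bounded $y$ and small $\delta$, (6) gives

$$\begin{aligned}\delta F_\delta(y)^i(s,a)={}&\delta o+N\log\sum_{s'}\omega(s')e^{\gamma\delta v^i(s')/N}\\&+\log\Big(1-\theta+\theta\prod_{j\in J}\frac{C_c(x+\delta y^j(s,\cdot))}{C_c(x)}\Big).\end{aligned}$$

Thus $F_\delta\to F_0$ uniformly on bounded sets. Near any point where the maxima at the limiters are unique, $F_\delta$ is $C^2$ and the convergence is in $C^1$.

Given the actions and successors, the targets of different agents and states are independent and nonconstant. Every action has positive probability, so the noise covariance is nonsingular. By Lemma 2, it suffices to construct a network with a trap and with unique limiter maxima at the fixed point.

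*Step 3: the components.* Include an ordinary *ground* state $s_0$. Unless specified otherwise, an entry reads $s_0$ and has $o=0$ and $J=\emptyset$. A *register* of agent $i$ is a value $v^i(s)$.

To treat fixed points and eigenvectors together, we solve $zy=Ay$ for $|z|\ge1$, where $A$ is the linear part of the component. The ground entries then vanish. The *gain* is the ratio of the output to the input $u$, and $z=1$ describes fixed points.

*Wires.* If all entries of agent $i$ at a new state read one of its registers, the gain is $\gamma/z$. Call this a copy.

To transfer a register from agent $j$ to agent $i\ne j$, use a new state. Let the entries of $j$ with sign $\tau$ read that register, and give all entries of $i$ the set $J=\{j\}$. The gain is $\tau\theta P\gamma/z^2$, with $\tau$ and $\theta$ free.

Fix a sufficiently small $\mu\in(0,1/4)$. Using two transfers, or two copies and a transfer, we can connect a register of agent 1 to a new register of any agent with gain $\mu z^{-4}$ or $-\mu z^{-4}$.

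*Amplifiers.* Suppose that each agent has two registers, holding $+u$ and $-u$. Choose an output agent $i$. Put $\sigma_i=\operatorname{sgn}(a^\circ)$, and $\sigma_j=+1$ for $j\ne i$.

At a new ordinary state, give action $a$ of any agent $j$ the type $\chi=\sigma_j\operatorname{sgn}(a)$. This entry reads the register of $j$ holding $\chi u$, and has

$$J=\{k\ne j:\sigma_k=\chi\},\qquad\theta=\frac b{(n-1)P}.$$

Multiplying its equation by $\sigma_jg_a$ and summing over $a$ gives

$$z\,\sigma_jw^j=2P\gamma u+\frac b{n-1}\sum_{k\ne j}\sigma_kw^k.$$

Since $b<1\le|z|$, the only solution is $\sigma_jw^j=2P\gamma u/(z-b)$ for all $j$.

Action $a^\circ$ of agent $i$ has type $+1$, and its set $J$ contains all the other agents. Therefore

$$zv^i=\gamma u+\frac{2b\gamma u}{z-b},\qquad\text{that is,}\qquad v^i=G(z)u.$$

Exchanging the two inputs of every agent gives $-G(z)u$. A layer of $2n$ such states thus multiplies all $2n$ registers by $G(z)$.

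*Limiters.* At a limiter, every action other than action 1 has offset $-1$. Action 1 of agent 1 reads the input. At a fixed point, the output is $\max\{\gamma u,-1\}$. Near $u=0$, the gain is $\gamma/z$.

*Step 4: the ring.* Use two limiters $s_1,s_2$, connected as follows:

1. Wires of gain $\pm\mu z^{-4}$ lead from $v^1(s_2)$ to $2n$ registers.
2. These pass through $K$ amplifier layers.
3. The positive output of agent 1 is the input of $s_1$.
4. A wire of gain $-\mu z^{-4}$ leads from $v^1(s_1)$ to the input of $s_2$.

A fixed point is determined by $u=v^1(s_2)$, which must satisfy

$$u=\max\big\{-1,\,-\gamma\mu\max\{-1,\gamma\mu G(1)^Ku\}\big\}.$$

The right side is nonincreasing, so $u=0$ is the only solution. Action 1 is then the unique maximizer at both limiters.

A number $z$ with $|z|\ge1$ is an eigenvalue at this fixed point exactly when the gain around the ring is $1$, that is, when

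$$G(z)^K=-z^{10}/(\gamma\mu)^2.$$

This fails at $z=1$. By (11), it has a root with $\operatorname{Re}z>1$ for large $K$. Fix such a $K$.

It remains to find the box. Give the ground and unspecified entries the interval $[-\eta,\eta]$, with $\eta<1$ small. Give the entries with offset $-1$ the interval $[-2,0]$, and require $y^1(s_2,1)\le1$. Then $v^1(s_2)\in[-2,1]$ and $v^1(s_1)\ge-2$, whatever the remaining intervals are.

Now proceed around the ring from $s_2$. Give each remaining entry of a wire or of $s_1$ the range of its image, enlarged by $\eta$. At an amplifier, choose $\rho$ larger than the absolute values of all inputs, and put $W=2P\rho/(1-b)$. Give each entry the symmetric interval of radius $\rho+\theta|J|W$. Then $|w^j|\le2P\rho+bW=W$, so these intervals are mapped into their interiors.

Along the last wire, the coefficients through which an entry depends on the preceding stage all have one sign. Hence $v^1(s_1)\ge-2$ bounds the image of $y^1(s_2,1)$ above by $2\gamma\mu+O(\eta)<1$. Finally, choose the lower end of this last interval below its image. This changes none of the earlier bounds, and the box is a trap. ∎

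The two theorems apply as follows.

*Case 1. Power rules.* Here $\kappa=\ell=\beta$, and (7) reads $\beta\le\beta^*$. Thus OQR converges in every game under the standard conditions if and only if $\beta\le\beta^*$.

*Case 2. The selection rule of EAQR.* Let $C_a=(1-\varepsilon)Q_a/\sum_{a'}Q_{a'}+\varepsilon/m$ with $\varepsilon<1$, and put $t=\varepsilon/(m(1-\varepsilon))$. By (3),

$$\kappa=\sup_{0<p<1}\frac{p(1-p)}{p+t}=\big(\sqrt{1+t}-\sqrt t\big)^2.$$

With this rule, OQR converges in every game when $\varepsilon$ is close enough to $1$. It fails in some game whenever the displayed number exceeds $\beta^*$.

*Case 3. An arbitrary rule.* Since $\ell\le2\kappa$, the condition $\kappa\le\frac{1+\gamma}2\beta^*$ is sufficient for convergence in every game, while $\kappa\le\beta^*$ is necessary. For $\gamma=0.9$, these bounds differ by five percent.

Suppose that a rule converges in every game and is uniform when all Q-values are equal. Taking $x'=0$ in (2) gives

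$$C_a(\log Q)\ge\frac1m\Big(\frac{Q_{\min}}{Q_{\max}}\Big)^{\beta^*}\quad\text{for all }Q\text{ and }a. \tag{13}$$

The power rule with exponent $\beta^*$ gives its worst action probability at most $(Q_{\min}/Q_{\max})^{\beta^*}$. It therefore attains (13) within a factor $m$ at every table.

## 5. Dynamics of OQR in Cooperative Stochastic Games

Throughout this section, the game is fully cooperative and the agents use a power rule. Let $\bar v(s)$ and $\bar q(s,\mathbf a)$ be the optimal expected discounted values of a central controller choosing joint actions. Let $T$ be its Bellman operator.

*Case A. The exponent is at most $\beta^*$.*

**Theorem 3.** *Let $0<\beta\le\beta^*$, and assume the standard conditions.*

*(i) Suppose that in each state one joint action $\mathbf a^*(s)$ exceeds all others in $\bar q$-value by at least $\Delta>0$, and that*

$$\lambda\ge\frac{4n^2\log m}{(1-\gamma)\Delta},\qquad N\ge\frac{2n\lambda R^2}{(1-\gamma)^3\Delta}. \tag{14}$$

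*Then, almost surely, the greedy actions eventually form $\mathbf a^*(s)$ in every state. The limiting probability of each other individual action is at most $e^{-\beta\lambda\Delta/2}$.*

*(ii) Let the cooperative game be arbitrary, and let $\varepsilon,\rho\in(0,1)$. Before learning, each agent draws independent bonuses $h_i(s,a)$, uniform on $[0,\varepsilon(1-\gamma)/n]$. It adds them to its shared local reward, so the common reward becomes $r+\sum_ih_i(s,a_i)$. Choose $\lambda,N$ by (14), with $R+1$ in place of $R$ and*

$$\Delta=\frac{\rho\varepsilon(1-\gamma)^2}{2n^2m|S|}.$$

*With probability at least $1-\rho$, the greedy joint policy is eventually constant and is $\varepsilon$-optimal from every state of the original game.*

*Proof 3.* (i) By Theorem 1, it suffices to examine the fixed point. Put $v^i=V^i/\lambda$ and

$$e_1=\frac{\lambda R^2}{2N(1-\gamma)^3},\qquad e_2=\frac{(n-1)\log m}{\lambda(1-\gamma)}.$$

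By (14), both numbers are at most $\Delta/(4n)$. Since $|r+\gamma v^i(s')|\le R/(1-\gamma)$, Jensen's inequality and Hoeffding's lemma give

$$0\le U^i(s,\mathbf a)/\lambda-\mathbb E[r+\gamma v^i(s')\mid s,\mathbf a]\le(1-\gamma)e_1. \tag{15}$$

By (6), $L^i(s,a_i)\le\max_{\mathbf a_{-i}}U^i(s,\mathbf a)$. Hence $v^i\le Tv^i+(1-\gamma)e_1$, which implies

$$v^i\le\bar v+e_1,\qquad U^i/\lambda\le\bar q+e_1. \tag{16}$$

For a lower bound, fix $s$ and any joint action $\mathbf a$. Let $g_j=V^j(s)-L^j(s,a_j)\ge0$. The power rule gives $\pi^j(s,a_j)\ge e^{-\beta g_j}/m$. Keeping one term of (6), we obtain

$$V^i(s)-g_i\ge U^i(s,\mathbf a)-\beta\sum_{j\ne i}g_j-(n-1)\log m.$$

Sum over $i$. Since $(n-1)\beta\le1$, the terms $g_j$ can be discarded. By (15), the average $v=\frac1n\sum_iv^i$ then satisfies $v\ge Tv-(1-\gamma)e_2$. So $v\ge\bar v-e_2$, and (16) yields

$$v^i\ge\bar v-ne_2-(n-1)e_1.$$

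If $a\ne a_i^*(s)$, (16) also gives $L^i(s,a)/\lambda\le\bar v(s)-\Delta+e_1$. Thus

$$V^i(s)-L^i(s,a)\ge\lambda\big(\Delta-n(e_1+e_2)\big)\ge\lambda\Delta/2,$$

which proves (i).

(ii) We adapt the isolation argument of [20]. Fix $(s,i,a)$ and all bonuses except $t=h_i(s,a)$. In the modified game, let $w_1(t)$ be the optimal value at $s$ when agent $i$ must use $a$ there. Let $w_0$ be the optimal value when it must not. Then $w_0$ is independent of $t$, and $w_1$ increases with slope at least $1$.

If a joint action is within $\Delta$ of optimal at $s$, using it at $s$ and acting optimally elsewhere loses at most $\Delta/(1-\gamma)$. So if two distinct joint actions are that close to optimal, then $|w_1(t)-w_0|\le\Delta/(1-\gamma)$ for some $(s,i,a)$.

For each triple, this event has probability at most $2n\Delta/(\varepsilon(1-\gamma)^2)$. A union bound over the $nm|S|$ triples shows that (i) applies with probability at least $1-\rho$. The bonuses raise every policy value by an amount in $[0,\varepsilon]$, which finishes the proof. ∎

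If rewards and transitions are deterministic, the difference in (15) is zero, and $N=1$ suffices.

*Case B. The exponent exceeds $\beta^*$.*

The game in Theorem 2 gives different rewards to different agents. For power rules this is unnecessary, if the number of actions may be large.

**Theorem 4.** *Let $\beta>\beta^*$. For all $\lambda$ and $N$ and all sufficiently large $m$, there is a fully cooperative game with deterministic transitions and bounded random rewards in which OQR with exponent $\beta$ fails.*

*Proof 4.* Choose $b$ and $G$ as in (10), with $P=\beta$.

*Step 1: the game.* Each state $s$ has two successors $s^+,s^-$ and the following parameters.

| Kind of state | $x_s$ | $\theta_s$ | $o_s$ |
|---|---|---|---|
| Amplifier | $1$ | $b/((n-1)\beta)$ | $0$ |
| Limiter | $0$ | $0$ | $-1$ |
| Ground | $1$ | $0$ | $0$ |

Put $\delta=m^{-1/2}$ and $p_s=e^{\beta x_s}/(e^{\beta x_s}+m-1)$. Let $\zeta$ be common reward noise that is bounded and nonconstant, with $\mathbb Ee^{\zeta/N}=1$.

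If some agent plays action 1, the game moves to $s^+$, and

$$\lambda r=x_s-\gamma x_{s^+}+\log\big(1-\theta_s+\theta_sp_s^{1-n}\mathbf 1\{\text{all agents play }1\}\big)+\zeta.$$

Otherwise it moves to $s^-$, and $\lambda r=\delta o_s-\gamma x_{s^-}+\zeta$.

Use the base vectors $(x_s,0,\dots,0)$, and define $y$, $v^i$, and $F_\delta$ as in Proof 2, with $a^\circ=1$. Let $\hat y^j(s)$ be the mean of $y^j(s,a)$ over $a\ge2$. For bounded $\|y\|_\infty$,

$$\pi^j(s,1)=O(1/m),\qquad\log\frac{\pi^j(s,1)}{p_s}=\delta\beta\big(y^j(s,1)-\hat y^j(s)\big)+O(\delta^2).$$

Substituting in (6) gives $F_\delta=F_0+O(\delta)$, uniformly in $m$, where

$$\begin{aligned}F_0(y)^i(s,1)&=\gamma v^i(s^+)+\theta_s\beta\sum_{j\ne i}\big(y^j(s,1)-\hat y^j(s)\big),\\F_0(y)^i(s,a)&=o_s+\gamma v^i(s^-)\qquad(a\ge2).\end{aligned} \tag{17}$$

Both maps take values in the subspace $E$ on which the entries for $a\ge2$ agree, for each agent and state. Their fixed points and nonzero eigenvalues can therefore be computed on $E$, whose dimension does not depend on $m$. On $E$, the convergence is in $C^1$ near any point where action 1 is the strict maximizer at the limiters.

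*Step 2: the ring.* The states and their successor pairs $(s^+,s^-)$ are:

- the ground $s_0$, with $(s_0,s_0)$;
- amplifiers $t_k$ and $t_k'$ for $1\le k\le K$, with $(t_{k-1},t_{k-1}')$ and $(t_{k-1}',t_{k-1})$, where $t_0=s_2$ and $t_0'=s_0$;
- a limiter $s_1$, with $(t_K,s_0)$;
- an amplifier $s_3$, with $(s_0,s_1)$;
- a limiter $s_2$, with $(s_3,s_0)$.

At a fixed point of $F_0$, subtracting the equations of two agents gives

$$y^i(s,1)-y^j(s,1)=\gamma\,\frac{(v^i-v^j)(s^+)+\theta_s\beta\,(v^i-v^j)(s^-)}{1+\theta_s\beta}.$$

With the second line of (17), this implies $\|v^i-v^j\|_\infty\le\gamma\|v^i-v^j\|_\infty$. So all agents agree. The same argument applies to an eigenvector with eigenvalue $1$.

When the agents agree, an amplifier satisfies, in the notation of Proof 2,

$$v(s)=\frac{\gamma\big(v(s^+)-b\,v(s^-)/z\big)}{z-b}.$$

Each layer therefore multiplies $v(t_k)-v(t_k')$ by $G(z)$, and $v(t_k)+v(t_k')$ by $\gamma/z$. Consequently,

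$$v(t_K)=\tfrac12\big(G(z)^K+(\gamma/z)^K\big)v(s_2),\qquad v(s_3)=-\frac{\gamma b}{z(z-b)}\,v(s_1).$$

At $z=1$, the map around the ring is nonincreasing. So there is one fixed point, all its values $v$ vanish, and $1$ is not an eigenvalue. The gain around the ring equals $1$ when

$$G(z)^K=-\Big(\frac{2z^3(z-b)}{\gamma^3b}+\Big(\frac\gamma z\Big)^K\Big).$$

By (11), a large $K$ gives an eigenvalue with real part greater than $1$. Fix this $K$.

*Step 3: the box.* Use the same intervals for all agents, and for all $a\ge2$. Give the ground entries $[-1,1]$, and the limiter entries with $a\ge2$ the interval $[-2,0]$. Put $h=3/(1-b)$, and require

$$y^i(s_2,1)\le h,\qquad y^i(s_3,1)\le h,\qquad y^i(s_3,a)\ge-2\quad(a\ge2).$$

The map $F_0$ preserves these bounds strictly, because $v^i(s_1)\ge-2$ and $\gamma+b(h+2)<h$. They also give $v^i(s_2)\in[-2,h]$.

Choose the remaining endpoints in order around the ring. At each state, treat the entries with $a\ge2$ first. Sufficiently distant endpoints then work for action 1, since its total feedback coefficient is at most $b<1$.

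The endpoints do not depend on $m$. Hence this box is a trap for $F_\delta$ when $m$ is large.

*Step 4: the noise.* By uniqueness, the fixed point in the trap is symmetric in the agents. At that point, all agents have the same table $Q$ and receive the same target $Y$. Different states have independent noise, so consider one state.

A linear functional of the noise has the form $\sum_if_i(a_i)(Y-Q(s,a_i))$, up to a constant. Suppose that its variance is zero. Since $Y$ is nonconstant given the joint action, $\sum_if_i(a_i)=0$ for all $\mathbf a$. So each $f_i$ is a constant. Then $\sum_if_iQ(s,a_i)$ is constant in $\mathbf a$, and $Q(s,1)>Q(s,2)$ forces every $f_i$ to vanish.

The covariance is thus nonsingular, and Lemma 2 applies. ∎

## 6. Conclusions

This paper asked how greedy ratio exploration can be if optimistic independent Q-learners are to converge in every finite discounted stochastic game. For OQR with a power rule, the answer is exactly $\beta\le\beta^*$, and it stays the same over fully cooperative games with arbitrarily many actions. No other smooth rule based on Q-value ratios can have a larger sensitivity. Within this limit, suitably chosen optimism, repetition, and random bonuses give near-optimal coordination with high probability.

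Three questions remain. Firstly, for general rules the necessary and sufficient conditions still differ by up to a factor $2/(1+\gamma)$. Secondly, the results are asymptotic. The range of the targets grows exponentially with $\lambda$, and no polynomial sample bound is claimed. Thirdly, the proofs use discounting and bootstrapped exponential utilities. They do not cover the original Monte Carlo frequency estimate of EAQR in stochastic games.
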